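# The slowest rate of maximum likelihood in a family of log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathcal U$ be a family of log-concave densities on $\mathbb R^d$ that contains the true density and has minimax squared Hellinger risk $O(n^{-a})$. For $d\ge2$ and $2/(d+1)<a<1$ we find, up to logarithmic factors, the slowest possible rate $n^{-b}$ of maximum likelihood over $\mathcal U$. It always has $b<a$, and $b=2/\{2+(d+1)(1-a)\}$ when $a\ge1/3$. For $d=1$ and $4/5\le a\le1$, maximum likelihood attains $n^{-a}$ up to logarithmic factors in every such family. Even on the line, however, its risk can exceed the minimax risk by a factor of order $n^{1/8}$ for infinitely many $n$.

## 1. Introduction

Pal, Woodroofe and Meyer [18] proved that the maximum likelihood estimator (MLE) of a log-concave density on the line is Hellinger consistent. Their argument is not tied to the full class. It covers any class of unimodal densities in which the height of the estimator does not grow too fast, and Doss and Wellner [9] pointed out its use for log-concave subfamilies. For the full class, consistency has since been improved to optimality. The minimax squared Hellinger rate is $n^{-4/5}$ for $d=1$ and, up to logarithms, $n^{-2/(d+1)}$ for $d\ge2$, and the MLE attains it; see Doss and Wellner [8], Kim and Samworth [13], and Kur, Dagan and Rakhlin [14].

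One restricts attention to a subfamily in order to gain accuracy, so it is natural to ask whether the MLE over the subfamily attains the faster rate. We show that on the line it does, in the sense of exponents. In every higher dimension it need not, and we find the exact exponent in the worst case. For example, in the plane a minimax rate $n^{-5/6}$ guarantees $n^{-4/5}$ for the MLE, up to logarithms, and no more. A minimax rate $n^{-0.99}$ in dimension $d\ge2$ guarantees only $n^{-200/(d+201)}$.

The exponent is defined in Section 2, and the examples are constructed in Section 3. Section 4 supplies the convex geometry for the matching upper bounds, which are proved in Section 5.

Suboptimality of likelihood methods is known in other settings. Birgé and Massart [4] found it in classes with a divergent entropy integral, Birgé [3] in families with spikes, and Chatterjee [7] in Gaussian sequence models. The closest work is that of Kur, Gao, Guntuboyina and Sen [15] on least squares convex regression for $d\ge5$; see also [21]. Our examples exist already for $d=2$, and for $a>1/2$ their metric entropy integral converges. The upper bounds assume nothing about bracketing. Adaptation results such as [12] concern a different estimator, the MLE over the full class.

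## 2. The exponent

Let $\mathcal F$ be the class of upper semicontinuous log-concave densities on $\mathbb R^d$, and let $X_1,\dots,X_n$ be a sample from $f\in\mathcal U\subset\mathcal F$. Write $P$ and $P_n$ for the true and empirical distributions, and put
$$\ell_n(g)=\sum_{i=1}^n\log g(X_i),\qquad h^2(f,g)=\int(\sqrt f-\sqrt g)^2dx .$$
The two risks to be compared are
$$r_n(\mathcal U)=\inf_{\tilde f_n}\sup_{f\in\mathcal U}E_fh^2(f,\tilde f_n),$$
$$R_n(\mathcal U)=\sup_{f\in\mathcal U}E_f^*\sup\{h^2(f,g):g\in\mathcal U,\ \ell_n(g)\ge\ell_n(f)\},$$
where $E^*$ is outer expectation. The second bounds the risk of every MLE over $\mathcal U$. Our hypothesis will be
$$r_N(\mathcal U)\le AN^{-a},\tag{2.1}$$
with $A\ge1$. Throughout, $p=2(1-a)/a$, and $c,C$ are positive constants that depend only on $d,a,A$ and may change from line to line.

For $d\ge2$ and $2/(d+1)\le a\le1$, let $b=b_d(a)$ be the root of
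$$[2+(d+1)(1-a)]\,b+(1-3a)_+\min\{b,(d+1)b-2\}=2.\tag{2.2}$$
The left side increases with $b$. Evaluating it at $2/(d+1)$ and at $a$ shows that $2/(d+1)\le b\le a$, and that $b<a$ if $2/(d+1)<a<1$. Explicitly,
$$b_d(a)=\begin{cases}\dfrac{2}{2+(d+1)(1-a)},&a\ge1/3,\\[3mm]\max\Big\{\dfrac2{(d+4)(1-a)},\ \dfrac{2-3a}{1+(d+1)(1-2a)}\Big\},&a<1/3.\end{cases}$$
We use (2.2) in the form
$$(1-a)\{3s+(d+1)b\}\le2(1-b+s)\quad\text{for }0\le s\le\min\{b,(d+1)b-2\}.\tag{2.3}$$
Equality holds at the left endpoint if $a\ge1/3$, and at the right endpoint otherwise.

Let $\mathcal N(\epsilon)$ be the Hellinger covering number of $\mathcal U$. The bound of Le Cam and Birgé [2, 3] states that, for all $\epsilon>0$,
$$r_N(\mathcal U)\le C\Big\{\epsilon^2+\frac{1+\log\mathcal N(\epsilon)}N\Big\}.\tag{2.4}$$

## 3. Lower bounds

In both examples $f$ is first tilted, and bumps are then added near the observations. The bumps are so small in Hellinger distance that they do little to the minimax risk, yet they raise the likelihood by more than the tilt lowers it. Fix a smooth function $\beta\not\equiv0$, with $0\le\beta\le1$ and compact support in $(0,1)^d$.

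**Theorem 3.1.** *Let $d\ge2$, $2/(d+1)<a<1$, $b=b_d(a)$ and $\gamma=\max(2,1/p)$. There is a family $\mathcal U\subset\mathcal F$, consisting of a density $f$ and a sequence converging uniformly to $f$, with the following properties.*

*(i) Its members have a common compact support, on which they lie between $c$ and $C$.*

*(ii) $\log\mathcal N(\epsilon)\le C\epsilon^{-p}$ for $\epsilon\le1$, and $r_N(\mathcal U)\le CN^{-a}$ for all $N$.*

*(iii) An MLE over $\mathcal U$ exists. For all large $n$, with probability at least $1/2$ under $f$, every MLE satisfies*
$$h^2(f,\hat f_n)\ge c\,n^{-b}(\log n)^{-\gamma}.$$

*Proof.* Let $s$ be an endpoint that gives equality in (2.3). For $j\ge1$ put
$$\tau_j=2^{-js},\qquad w_j=2^{-j(b-s)},\qquad v_j=w_j^{(d+1)/2}\tau_j^{d/2},\qquad k_j=2^jw_j,$$
and let $\theta_j=j^{-\gamma}$ and $t_j=\theta_j\tau_jw_j=j^{-\gamma}2^{-jb}$. The bound $s\le(d+1)b-2$ and equality in (2.3) give, respectively,
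$$v_j\le2^{-j},\qquad k_j\tau_j^2v_j=k_j^{-2/p}.\tag{3.1}$$

*The family.* Write $x=(z,x_d)$ and $u(x)=x_d-|z|^2$. On the convex body $\Omega=\{z\in[0,1]^{d-1},\ |z|^2\le x_d\le d\}$ let
$$f\propto\exp\Big\{-\sum_{j\ge1}\theta_je^{-u/w_j}\Big\}.$$
This density is log-concave, and $c\le f\le C$ on $\Omega$.

The map $x\mapsto(z,u)$ preserves volume. In these coordinates, fill at least a fraction $2^{-d}$ of $[0,1]^{d-1}\times[0,w_j]$ with disjoint boxes $Q$, of side $\sqrt{w_j\tau_j}$ in each $z$ direction and $w_j\sqrt{\tau_j}$ in the $u$ direction. Each box has volume $v_j$. Let $\beta_Q$ be $\beta$ rescaled to $Q$.

On $Q$, the second derivatives with respect to $x$ in a direction $\xi=(\xi',\xi_d)$ satisfy
$$\partial_\xi^2e^{-u/w_j}\ge e^{-1}\Big\{\frac{(\xi\cdot\nabla u)^2}{w_j^2}+\frac{|\xi'|^2}{w_j}\Big\},\qquad|\partial_\xi^2(\tau_j\beta_Q)|\le C\Big\{\frac{(\xi\cdot\nabla u)^2}{w_j^2}+\frac{|\xi'|^2}{w_j}\Big\}.$$
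Hence there is $c_0>0$ such that $e^{-u/w_j}-c_0\tau_j\sum_{Q\in I}\beta_Q$ is convex for every set $I$ of these boxes.

Let $\chi(x)=x_1-\int x_1\,dP$ and $\sigma_j=c_1\sqrt{t_j}$, where $c_1\le1$ is chosen below. For $\#I\le k_j$ define the log-concave density
$$g_{j,I}=Z_{j,I}^{-1}\,f\exp\Big\{\sigma_j\chi+c_0\theta_j\tau_j\sum_{Q\in I}\beta_Q\Big\},$$
and call $j$ its level. The normalizing constant satisfies $Z_{j,I}\ge1$, by Jensen's inequality. Let $\mathcal U$ consist of $f$ and all $g_{j,I}$ with $j\ge j_0$. Each level is finite, and $g_{j,I}/f\to1$ uniformly as $j\to\infty$. This proves (i) and, by compactness, the existence of an MLE.

*The minimax risk.* We have $h(f,g_{j,\emptyset})\asymp\sigma_j$ and, by (3.1),
$$h(g_{j,I},g_{j,\emptyset})\le C\theta_j\tau_j\sqrt{k_jv_j}=C\theta_jk_j^{-1/p}=:\eta_j .$$
Since $k_jv_j\le w_j$, we have $\eta_j^2\le C\theta_jt_j=o(t_j)$. Once $c_1$ is fixed, we may therefore choose $j_0$ so that
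$$h^2(f,g_{j,I})\ge ct_j\quad\text{for all }j\ge j_0\text{ and all }I.\tag{3.2}$$

The logarithm of the size of level $j$ is at most $Cjk_j\le C\eta_j^{-p}$, because $\gamma p\ge1$. The numbers $\eta_j^{-p}$ grow at least geometrically. A $2\epsilon$-net is formed by $f$, the levels with $\eta_j>\epsilon$, and the $O(\log(2/\epsilon))$ densities $g_{j,\emptyset}$ that are farther than $\epsilon$ from $f$. Thus $\log\mathcal N(\epsilon)\le C\epsilon^{-p}$, and (2.4) with $\epsilon^2=N^{-a}$ gives (ii).

*The likelihood.* Let $\Lambda$ be a large constant and choose $j$ with $\Lambda n\le2^j<2\Lambda n$. Then $nw_j\to\infty$ and $nt_j\to\infty$. Let $I$ be the set of boxes of level $j$ that contain an observation. By Chebyshev's inequality, with probability tending to one,
$$\#I\le Cnw_j,\qquad\sum_{i=1}^n\sum_{Q\in I}\beta_Q(X_i)=\sum_{i=1}^n\sum_{\text{all }Q}\beta_Q(X_i)\ge cnw_j .$$
For large $\Lambda$ this gives $\#I\le k_j$, so $g_{j,I}\in\mathcal U$. On the same event,
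$$\log Z_{j,I}\le C\sigma_j^2+C\theta_j\tau_jv_j\,\#I\le C(c_1^2+\Lambda^{-1})t_j .$$
The constants in the last two displays do not depend on $c_1$ or $\Lambda$. Also $\sigma_j\sum_i\chi(X_i)=O_P(\sqrt{nt_j})$. Fix $c_1$ small and $\Lambda$ large. Then, with probability tending to one,
$$\ell_n(g_{j,I})-\ell_n(f)\ge c_2nt_j.\tag{3.3}$$

It remains to exclude much higher levels. A density $g$ of level $l$ has
$$\ell_n(g)-\ell_n(f)\le c_0\theta_l\tau_l\,\#\{i:u(X_i)\le w_l\}+\sigma_l\Big|\sum_i\chi(X_i)\Big|.$$
The sum of the right sides over $l\ge j+k$ has expectation at most $C2^{-kb}nt_j+C\sqrt{nt_j}$. For a large fixed $k$ and all large $n$, this sum is less than $c_2nt_j$ with probability at least $3/4$. If (3.3) also holds, every MLE differs from $f$ and has level below $j+k$. Now (3.2) gives (iii). □

On the line, a similar construction works at a prescribed sample size.

**Theorem 3.2.** *Let $d=1$ and $4/5<a\le1$. There are finite families $\mathcal U_n\subset\mathcal F$ on $[0,1]$, with a common member $f$, such that $r_N(\mathcal U_n)\le CN^{-a}$ for all $N\le n$, while with probability tending to one under $f$ every MLE over $\mathcal U_n$ satisfies*
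$$h^2(f,\hat f_n)\ge c\,n^{-(4+3a)/8}.$$

*Proof.* Take $f\propto e^{-x^2}$ on $[0,1]$, and divide $[0,1]$ into $k=\lceil n^{a/4}\rceil$ equal intervals $Q$. Put $\tau=c_0k^{-2}$, where $c_0\sup|\beta''|\le2$, and $t=\tau\sqrt{k/n}$. Then $t\asymp n^{-(4+3a)/8}$ and $\tau^2\asymp n^{-a}=o(t)$. With $\chi$ as before, let $\mathcal U_n$ consist of $f$ and the log-concave densities
$$g_I\propto fe^{\varphi_I},\qquad\varphi_I=c_1\sqrt t\,\chi+\tau\sum_{Q\in I}\beta_Q,$$
where $I$ is any set of intervals. Two balls of radius $C\tau$ cover $\mathcal U_n$, so (2.4) gives the bound on $r_N$. For large $n$, every $g_I$ has $h^2(f,g_I)\ge cc_1^2t$. It is therefore enough to show that some $g_I$ has larger likelihood than $f$.

Let $I=\{Q:(P_n-P)\beta_Q>0\}$ and $Y=\sum_Q\{(P_n-P)\beta_Q\}_+$. Each $(P_n-P)\beta_Q$ has mean zero, variance of order $1/(nk)$, and fourth moment $O((nk)^{-2})$. So $EY\ge c\sqrt{k/n}$ by Hölder's inequality. Changing one observation changes $Y$ by at most $2/n$, so $\operatorname{Var}Y\le C/n$. Hence $\tau Y\ge ct$ with probability tending to one.

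Since $\log Pe^{\varphi}-P\varphi\le\sup\varphi^2$,
$$n^{-1}\{\ell_n(g_I)-\ell_n(f)\}\ge\tau Y-C(c_1^2t+\tau^2)-O_P(\sqrt{t/n}).$$
For small $c_1$, this is positive with probability tending to one. □

**Example.** Take $a=1$, translate $\mathcal U_{n_j}$ to $[2j,2j+1]$, and let $\mathcal U$ be the union over $j$. One observation identifies the component. The minimax risk of a finite family decays exponentially, so if $n_j$ grows fast enough, then $r_{n_j}(\mathcal U)\le C/n_j$. The maximal risk of the MLE at sample size $n_j$ is at least $cn_j^{-7/8}$. Thus, in a single family on the line, the MLE loses a factor $n^{1/8}$ infinitely often.

## 4. Approximation

From now on $n\ge C$, and $x\lesssim y$ means $x\le C(\log n)^Cy$. The volume of a set $S$ is $|S|$. Let
$$\mathcal G=\{g\in\mathcal F:\ \kappa1_{\{|x|\le\kappa\}}\le g(x)\le e^{-\kappa|x|}\},$$
where $\kappa=\kappa(d)\in(0,1)$ will come from Lemma 4. We write $q=\sqrt g$, $q_0=\sqrt{g_0}$, and so on. For $\tau,w\in[1/n,1]$ put
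$$v=w^{(d+1)/2}\tau^{d/2},\qquad\rho_\tau(g,g')=\tau^{-2}\int\min(|q-q'|,\tau)^2dx.\tag{4.1}$$
On $\mathcal G$ we have $h^2\le\rho_\tau\le h^2/\tau^2$.

The first lemma adapts Dudley's method [10] of approximating convex bodies. For a convex function $\psi$ on a convex body $K$, let $\Gamma_1$ be the set of interior points of differentiability with $|\nabla\psi|_\infty\le1$. For $\mu=1/2,1/4,\dots$, let $\Gamma_\mu$ be the set of those with $1/(2\mu)<|\nabla\psi|_\infty\le1/\mu$.

**Lemma 1.** *Suppose that $|x|\lesssim1$ and $|\psi(x)|\lesssim1$ on $K$. Then $|\Gamma_\mu|\lesssim\mu$. For $0<\sigma\le1$, there are $\lesssim\mu^{-(d-1)/2}\sigma^{-d/2}$ tangent planes at points of $\Gamma_\mu$ whose maximum is at least $\psi-\sigma$ on $\Gamma_\mu$.*

*Proof.* The variation of $\psi$ on any segment is $\lesssim1$. So $\int_K|\nabla\psi|\lesssim1$, which gives the first assertion.

For the second, let $e(x,y)=\psi(x)-\psi(y)-\nabla\psi(y)\cdot(x-y)\ge0$, and suppose first that $\mu<1$. After splitting $\Gamma_\mu$ into $2d$ parts, we may assume that $\nabla\psi=(\xi',\xi_d)$ has $\xi_d=|\nabla\psi|_\infty$. For $x=(z,x_d)$ put
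$$V(x)=(z,\sqrt\mu\,\psi(x)),\qquad W(x)=\Big(\frac{\xi'}{\xi_d},-\frac1{\sqrt\mu\,\xi_d}\Big).$$
Direct calculation gives
$$\frac{e(x,y)}{\xi_d(y)}+\frac{e(y,x)}{\xi_d(x)}=\{V(x)-V(y)\}\cdot\{W(x)-W(y)\}\le|(V+W)(x)-(V+W)(y)|^2 .$$
The range of $V+W$ lies in a box with $d-1$ sides $\lesssim1$ and one side $\lesssim\sqrt\mu$. Cover it by $\lesssim\mu^{-(d-1)/2}\sigma^{-d/2}$ cubes of diameter $\sqrt{\mu\sigma}$. Points mapped to the same cube have $e(x,y)\le\sigma$, so one plane for each cube suffices.

For $\mu=1$, argue in the same way with $V(x)=x$, $W=\nabla\psi$ and $e(x,y)+e(y,x)$. □

**Lemma 2.** *The class $\mathcal G$ can be partitioned into sets on which $\rho_\tau(g,g')\lesssim w$. The logarithm of their number is $\lesssim w/v$ if $d\ge2$, and $\lesssim(\tau^2w)^{-1/4}$ if $d=1$.*

*Proof.* Let $K=\{q\ge n^{-2}\}$ and $\psi=-\log q$. For each dyadic $\mu\in[w,1]$, apply Lemma 1 with $\sigma_\mu=\tau\sqrt{w/\mu}$. The total number of planes is
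$$\lesssim\tau^{-d/2}w^{-d/4}\sum_{w\le\mu\le1}\mu^{(2-d)/4},$$
which obeys the stated bounds. Their maximum $\tilde\psi$ satisfies
$$\int_K\min(\psi-\tilde\psi,\tau)^2\le\sum_{\mu\ge w}\sigma_\mu^2|\Gamma_\mu|+\tau^2\sum_{\mu<w}|\Gamma_\mu|\lesssim\tau^2w.\tag{4.2}$$

The coefficients of the planes are $\lesssim n$. Record each of them to accuracy $n^{-2}$, which takes $O(\log n)$ bits. By [6], convex bodies in a ball of radius $C\log n$ can be divided into classes within which $|K\triangle K'|\lesssim w$, the logarithm of the number of classes being $\lesssim w^{-(d-1)/2}$. Record the class of $K$ as well.

Suppose that $g$ and $g'$ have the same record. On $K\cap K'$, use $|q-q'|\le|\psi-\psi'|$ and (4.2). The set $K\triangle K'$ contributes $\lesssim\tau^2w$ to the integral in (4.1). The rounding and the complement of $K\cup K'$ contribute $\lesssim n^{-4}\le\tau^2w$. □

We next need Macbeath regions. For a point $x$ of a convex body $H$, let $M(x)=H\cap(2x-H)$ and $M'(x)=x+\frac15(M(x)-x)$. Ewald, Larman and Rogers [11] introduced the following covering property:
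$$M'(x)\cap M'(y)\ne\emptyset\ \Longrightarrow\ y\in M(x).\tag{4.3}$$
Indeed, if $x+\zeta/5=y+\zeta'/5$ with $x-\zeta$ and $y+\zeta'$ in $H$, then their midpoint $3x-2y$ is in $H$, and hence so is $2x-y$. From Bárány and Larman [1] we use the bound
$$|\{x\in H:|M(x)|<v\}|\le Cv^{2/(d+1)}|H|^{(d-1)/(d+1)},\tag{4.4}$$
which is trivial if $d=1$ or $v\ge c|H|$. Call the set on the left the *rim* of $H$.

The next lemma is the main step. It says that, off a small fixed set, a log-concave density cannot depart from a given one by bumps narrower than those of Theorem 3.1.

**Lemma 3.** *There are constants $C_*\ge8$ and $0<\tau_0\le1/(2C_*)$ with the following property. Let $g_0\in\mathcal G$, $1/n\le\tau\le\tau_0$ and $w,\lambda\in[1/n,1]$. For $g\in\mathcal G$ put*
$$D=\{|q-q_0|>\tau(\lambda+q_0)\},\qquad D^*=\{|q-q_0|>C_*\tau(\lambda+q_0)\}.$$
*There is a set $S$, not depending on $g$, such that $|S|\lesssim w$ and $D^*\setminus S$ is covered by ellipsoids, each of volume at least $v$, with total volume $\lesssim|D|$.*

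*Proof.* By John's theorem it is enough to cover by convex bodies. Let $K=\{q_0\ge4\tau\lambda\}$ and require $\tau_0\le\sqrt\kappa/4$. Then $K$ lies between the balls of radii $\kappa$ and $C\log n$ about the origin.

*The set $S$ inside $K$.* Apply Lemma 1 to $\psi_0=-\log q_0$, with $\sigma=\tau$, for each dyadic $\mu\in[w,1]$. Let $L_1,L_2,\dots$ be the distinct planes obtained. For integers $j$, form the convex cells
$$\{x\in K:\ L_i(x)=\max_lL_l(x),\quad\psi_0(x)\le L_i(x)+\tau,\quad j\le L_i(x)<j+1\},$$
discarding those with empty interior. The cells have disjoint interiors. They cover $K$ except for a set of volume $\lesssim w$, which we put in $S$.

There are $\lesssim\mu^{-(d-1)/2}\tau^{-d/2}$ cells whose plane comes from $\Gamma_\mu$. Their total volume is $\lesssim\mu$, by the first assertion of Lemma 1 applied to $\max(-1,L_1,L_2,\dots)$. By (4.4) and Hölder's inequality, the rims of their closures have total volume
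$$\lesssim\big(v\mu^{-(d-1)/2}\tau^{-d/2}\big)^{2/(d+1)}\mu^{(d-1)/(d+1)}=w.$$
Put these rims in $S$, for all $O(\log n)$ values of $\mu$.

*Covering inside $K$.* Let $x\in D^*\setminus S$ lie in a cell with plane $L_i$, and take Macbeath regions in the closure of that cell. We claim that
$$|D\cap M'(x)|\ge|M'(x)|/(2+2^d).\tag{4.5}$$
If not, there is a $y$ for which $x+y$, $x-y$ and $x+y/2$ all lie in $M'(x)\setminus D$. The function $\delta=\tau(1+\lambda/q_0)$ is at most $1/2$ on $K$, and it varies by a factor at most $e^2$ on the cell. So the convex function $F=-\log q-L_i$ satisfies $|F|\le2\delta+\tau\le3e^2\delta(x)$ at these three points. By convexity,
$$2F(x+y/2)-F(x+y)\le F(x)\le\tfrac12\{F(x+y)+F(x-y)\}.$$
Hence $|q(x)/q_0(x)-1|\le C_*\delta(x)$ for an absolute constant $C_*$. This contradicts $x\in D^*$ and proves (4.5).

In each cell choose a maximal set of points of $D^*\setminus S$ with disjoint regions $M'(x)$. It is finite, since $|M(x)|\ge v$. By (4.3), the corresponding regions $M(x)$ cover the part of $D^*\setminus S$ in the cell. By (4.5), their total volume over all cells is at most $C|D|$.

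*Outside $K$.* Off $K\cup D$ we have $q\le6\tau\lambda$. On $D^*\setminus K$ we have $q>8\tau\lambda$, and therefore $|x|\le C\log n$. Put $(1+w)K\setminus K$ in $S$. The rest of $D^*\setminus K$ lies in the shells
$$(1+r)K\setminus(1+r/2)K,\qquad r=2w,4w,\dots,\quad r\le C\log n .$$
For each such $r$, take Macbeath regions in $(1+2r)K$ and put the rim of that body in $S$. Its volume is $\lesssim v^{2/(d+1)}\le w$.

Let $x\in D^*\setminus S$ lie in the shell with parameter $r$. For $x+\zeta\in M'(x)$ put
$$y=\frac{x+\zeta}{1+2r}\in K,\qquad y'=\frac{7x+y}8 .$$
Choose a linear functional $L$ with $L\le1$ on $K$ and $L(x)>1+r/2$. Since $L(x-\zeta)\le1+2r$, we get $L(x+\zeta)>1-r$ and $L(y)>1-3r$. Thus $L(y')>1+r/16$, and $y'\notin K$.

If $y\notin D$, then $q(y)\ge2\tau\lambda$, and log-concavity gives $q(y')\ge8^{7/8}2^{1/8}\tau\lambda>6\tau\lambda$. So at least one of $y$ and $y'$ lies in $D$.

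As $\zeta$ varies, $y$ stays in $\alpha M'(x)$ and $y'$ stays in $\alpha'M'(x)$, where $\alpha=1/(1+2r)$ and $\alpha'=(7+\alpha)/8$. Both maps have Jacobian at least $(\alpha/8)^d$. Therefore
$$|M(x)|\lesssim|D\cap\alpha M'(x)|+|D\cap\alpha'M'(x)| .$$
Dilation about the origin preserves disjointness. So a maximal disjoint family of regions $M'(x)$ again yields a cover with total volume $\lesssim|D|$. Summing over the $O(\log n)$ shells completes the proof. □

## 5. Upper bounds

This section shows that *the exponents in Theorems 3.1 and 3.2 are the worst possible.* We begin with a multivariate form of the height bound in [18, Theorem 3.2].

**Lemma 4.** *There is $\kappa=\kappa(d)$ such that, after an affine change of variables depending only on $f\in\mathcal F$, the following holds. We have $f\in\mathcal G$, and with probability at least $1-C/n$ every $g\in\mathcal F$ with $\ell_n(g)\ge\ell_n(f)$ belongs to $\mathcal G$.*

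*Proof.* First make $f$ isotropic. Then $c1_{\{|x|\le c\}}\le f\le Ce^{-c|x|}$; see [13, 16]. By the inequalities of Chebyshev and of Vapnik and Chervonenkis, there is an event of probability at least $1-C/n$ on which:

- $\ell_n(f)\ge-Cn$;
- every ellipsoid of volume at most $c$ has $P_n$-measure at most $1/2$;
- every open half-space whose boundary meets a small fixed ball about the origin has $P_n$-measure at least $c$.

On this event let $\ell_n(g)\ge\ell_n(f)$ and $G=\max g$. For $u\ge1$, log-concavity gives
$$|\{g\ge Ge^{-u}\}|\le u^d|\{g\ge G/e\}|\le eu^d/G.$$
If $G$ is large, take $u=cG^{1/d}$ and enclose this set in its John ellipsoid. It follows that $-C\le\log G-cG^{1/d}/2$. So $G\le C$.

For any $x$, we have $g\le g(x)$ on an open half-space with $x$ on its boundary. For $x$ in the small ball this gives $-C\le\log G+c\log\{g(x)/G\}$, and so $g(x)\ge c_3$ for a constant $c_3>0$.

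The convex set $\{g\ge c_3/e\}$ contains that ball and has volume at most $e/c_3$, so its diameter is at most $C$. Log-concavity along rays now gives $g\le Ce^{-c|x|}$. A fixed dilation removes the factor $C$ for both $f$ and $g$. □

**Lemma 5.** *Let $\mathcal U\subset\mathcal G$ satisfy (2.1) for all $N$, where $0<a\le1$. Then $\log\mathcal N(\epsilon)\le C\epsilon^{-p}\log^2(4/\epsilon)$ for $\epsilon\le2$, with centres in $\mathcal U$. If (2.1) holds only for $N\le n$, the bound holds for $Cn^{-a/2}\le\epsilon\le2$.*

*Proof.* Let $g_1,\dots,g_k\in\mathcal U$ be within $\epsilon$ of $g_0\in\mathcal U$ and more than $\epsilon/2$ apart. With $N=\lceil(64A/\epsilon^2)^{1/a}\rceil$ observations, some estimator has risk at most $\epsilon^2/32$. It therefore identifies the true $g_i$ with probability at least $1/2$.

Let $\bar g$ be the mixture of $g_0$ with the density proportional to $e^{-\kappa|x|}$, the latter having weight $\epsilon^2/4$. Then $h(g_i,\bar g)\le2\epsilon$ and $g_i/\bar g\le C/\epsilon^2$. The Kullback–Leibler divergence of $g_i$ from $\bar g$ is at most $Ch^2(g_i,\bar g)\log(e\sup g_i/\bar g)$; see [5]. Fano's inequality gives
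$$\log k\le CN\epsilon^2\log(4/\epsilon)+C\le C\epsilon^{-p}\log(4/\epsilon).$$
Add these bounds over dyadic scales. □

The next proof uses the criterion $\log\{(f+g)/2f\}$, as in [4, 19], and chaining with truncation, as in [17]. Lemma 3 takes the place of brackets.

**Lemma 6.** *Let $f\in\mathcal U\subset\mathcal G$ and $1/n\le t\le\tau_0$. For $\tau\in[t,\tau_0]$ put $w=t/\tau$ and define $v$ by (4.1). Suppose that for each such $\tau$ there is a finite set $\mathcal A_\tau\subset\mathcal G$ with*
$$\log\#\mathcal A_\tau\lesssim nw,\qquad\sup_{g\in\mathcal U}\min_{g'\in\mathcal A_\tau}\rho_\tau(g,g')\lesssim w\min(1,nv).\tag{5.1}$$
*Then, with probability at least $1-C/n$, every $g\in\mathcal U$ with $\ell_n(g)\ge\ell_n(f)$ has $h^2(f,g)\lesssim t$.*

*Proof.* The bound $f\le e^{-\kappa|x|}$ gives $P(f\le y)\lesssim y$ for $y\ge n^{-3}$. So we may assume that $f(X_i)>n^{-3}$ for all $i$. Put
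$$m_g=1_{\{f>n^{-3}\}}\log\frac{f+g}{2f}.$$
Then $|m_g|\lesssim1$ and
$$|m_g-m_{g'}|\le|q-q'|/\sqrt f.\tag{5.2}$$
If $\ell_n(g)\ge\ell_n(f)$, then $P_nm_g\ge0$ by concavity of the logarithm. Also $Pm_g\le-h^2(f,\frac{f+g}2)+C/n$. So such a $g$ satisfies
$$h^2(f,g)/16\le(P_n-P)m_g+C/n.\tag{5.3}$$

Let $\tau_j=2^{-j}\tau_0$ for $0\le j\le J$, where $t\le\tau_J<2t$. Let $w_j,v_j$ be the corresponding values of $w,v$, and let $g_j\in\mathcal A_{\tau_j}$ approximate $g$ as in (5.1). For a large constant $C_1$, define
$$B_j=\{|m_g-m_{g_j}|>C_1\tau_j\}.$$
By (5.2), $P(B_j)\le\rho_{\tau_j}(g,g_j)\lesssim w_j$. We first show that, with probability at least $1-C/n$,
$$P_n(B_j)\lesssim w_j\quad\text{for all }j\text{ and all }g\in\mathcal U.\tag{5.4}$$

Since $nw_j\ge1$, Bernstein's inequality gives $P_n(f\le w_j)\lesssim w_j$. The rest of the space is covered by $O(\log n)$ sets $T_\lambda=\{\lambda^2/4<f\le\lambda^2\}$, with $\lambda$ dyadic and $w_j\le\lambda^2\le1$.

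Apply Lemma 3 to $g_j$, with parameters $\tau_j$, $w_j/\lambda^2$ and $\lambda$. On $T_\lambda$ the derivative of $\log(f+q^2)$ in $q$ is at most $C/(\lambda+q)$. Off $D^*$ we have $|\log\{(\lambda+q)/(\lambda+q_j)\}|\le2C_*\tau_j$. Hence $B_j\cap T_\lambda\subset D^*$ if $C_1$ is large.

The set $S$ has $P(S\cap T_\lambda)\lesssim w_j$, and it depends on $g$ only through $g_j$. Bernstein's inequality and a union bound over $\mathcal A_{\tau_j}$ give $P_n(S\cap T_\lambda)\lesssim w_j$.

By the relative Vapnik–Chervonenkis inequality [20], with probability at least $1-n^{-2}$ all ellipsoids $E$ satisfy
$$P_n(E\cap T_\lambda)\le2P(E\cap T_\lambda)+C\frac{\log n}n\lesssim\lambda^2|E|+\frac1n.$$
The ellipsoids covering $D^*\setminus S$ each have volume at least $v_j\lambda^{-(d+1)}\ge v_j/\lambda^2$. Their total volume is $\lesssim|D|\le\rho_{\tau_j}(g,g_j)/\lambda^2$. Thus
$$P_n\big((D^*\setminus S)\cap T_\lambda\big)\lesssim\rho_{\tau_j}(g,g_j)\Big(1+\frac1{nv_j}\Big)\lesssim w_j .$$
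Each of the $O(\log^2n)$ events used can be given failure probability at most $n^{-2}$. Summing over $\lambda$ proves (5.4).

Now let $\Delta_j$ be $m_{g_j}-m_{g_{j-1}}$ clipped to $[-3C_1\tau_j,3C_1\tau_j]$, and put $\bar m_g=m_{g_0}+\sum_{j=1}^J\Delta_j$. At a point lying in no $B_j$, nothing is clipped and $|m_g-\bar m_g|\le2C_1t$. If $j\ge1$ is the first index for which the point lies in $B_j$, nothing is clipped before step $j$, and $|m_g-\bar m_g|\le8C_1\tau_j$. On $B_0$ the difference is $\lesssim1$. Therefore
$$(P_n+P)|m_g-\bar m_g|\lesssim t+\sum_{j=0}^J\tau_j(P_n+P)(B_j)\lesssim t .$$

By (5.1), (5.2) and $f\le1$, we have $P\Delta_j^2\lesssim\tau_j^2w_j$. The logarithm of the number of possible $\Delta_j$ is $\lesssim nw_j$. So Bernstein's inequality gives $|(P_n-P)\Delta_j|\lesssim\tau_jw_j=t$, uniformly, with probability at least $1-C/n$.

Finally, $Pm_{g_0}^2\le h^2(f,g_0)\lesssim h^2(f,g)+t$, and the same argument gives $|(P_n-P)m_{g_0}|\lesssim\sqrt t\,h(f,g)+t$. Substituting in (5.3) yields $h^2(f,g)\lesssim\sqrt t\,h(f,g)+t$, and the lemma follows. □

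**Theorem 5.1.** *Let $\mathcal U\subset\mathcal F$ and $n\ge2$. Then $R_n(\mathcal U)\le C(\log n)^C\,t$ in each of the following cases.*

*(i) $d\ge2$, $2/(d+1)\le a\le1$, (2.1) holds for all $N$, and $t=n^{-b_d(a)}$.*

*(ii) $d=1$, $4/5\le a\le1$, (2.1) holds for all $N$, and $t=n^{-a}$.*

*(iii) $d=1$, $4/5\le a\le1$, (2.1) holds for all $N\le n$, and $t=n^{-(4+3a)/8}$.*

*Proof.* Both risks are affine invariant. Since $h^2\le2$, we may ignore bounded $n$ and events of probability $C/n$. Fix $f\in\mathcal U$. By Lemma 4 we may replace $\mathcal U$ by $\mathcal U\cap\mathcal G$, which still satisfies (2.1). It remains to verify (5.1).

(i) Write $\tau=n^{-s}$, with $0\le s\le b$. Then $nw=n^{1-b+s}$ and $v=n^{-\{(d+1)b-s\}/2}$. If $nv\ge1$, Lemma 2 gives (5.1), because $w/v\le nw$.

If $nv<1$, then $s<(d+1)b-2$. Use Lemma 5 with $\epsilon^2=\tau^2w\cdot nv$, which gives the required accuracy. The remaining requirement $\epsilon^{-p}\le nw$ is equivalent to $(\tau^2v)^{-(1-a)}\le nw$, and this is (2.3).

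(ii) For $d=1$ we always have $nv=nt/\sqrt\tau\ge1$. Use Lemma 5 with $\epsilon^2=\tau^2w=\tau t$. Since $p\le2$, we have $\epsilon^{-p}\le t^{-p/2}/\tau=nw$.

(iii) Here $t\ge n^{-a}$. If $\tau t\ge n^{-a}$, use Lemma 5 with $\epsilon=Cn^{-a/2}$. Then $\epsilon^2/\tau^2\le Cw$ and $\epsilon^{-p}\le Cn^{1-a}\le Cnw$.

If $\tau t<n^{-a}$, then $(\tau t)^{3/4}\le n^{-3a/4}=nt^2$. This says that $(\tau^2w)^{-1/4}\le nw$, so Lemma 2 gives (5.1). □

Part (iii) matches Theorem 3.2. Part (i) and Theorem 3.1 combine as follows.

**Corollary 1.** *Let $d\ge2$ and $2/(d+1)<a<1$. Among all families $\mathcal U\subset\mathcal F$ with $r_n(\mathcal U)=O(n^{-a})$,*
$$\max_{\mathcal U}\ \limsup_{n\to\infty}\frac{\log R_n(\mathcal U)}{\log n}=-b_d(a)>-a .$$
*The maximum is attained by a family in which the MLE exists and has risk $n^{-b_d(a)+o(1)}$ at one fixed density.*

The powers of $\log n$ in the upper and lower bounds have not been matched.
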